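\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sketch}{\mathtt{Sketch}}
\newcommand{\select}{\mathtt{Select}}
\newcommand{\foam}{\mathtt{FastFoam}}
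\newcommand{\avg}{\mathtt{AvgPerceptron}}
\newcommand{\learner}{\mathtt{rMargin}}

\title{Replicable Halfspace Learning with Optimal Sample Complexity\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the number of examples needed to learn large-margin halfspaces replicably in high dimension. For margin $\tau$, error $\eps$, replicability $\rho$ and failure probability $\delta$, it is
\[
\Theta\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
The upper bound is attained by a proper learner that runs in polynomial time. Earlier polynomial-time learners used $\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2})$ or $\widetilde O(\eps^{-2}\tau^{-6}\rho^{-2})$ examples, and the rate $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$ was reached only in exponential time. Our main tool replaces a product distribution by a short weighted list, in such a way that nearby distributions receive nearby lists. It also gives a polynomial-time version of the foam rounding scheme of Kindler, O'Donnell, Rao and Wigderson, and hence an efficient replicable mean estimator with optimal sample complexity. Finally, we prove the matching lower bound, including the factor $\log(1/\eps)$, for all learners.
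\end{abstract}

\section{Introduction}

A finding carries more weight when a second team, working from its own data, arrives at it again. Across the sciences, such attempts often fail \cite{Baker}. Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS} proposed a property of algorithms under which they are likely to succeed. They called it reproducibility; we use the name that has since become standard.

\begin{definition}[Replicability \cite{ILPS}]
A randomized algorithm $\AAA$ is \emph{$\rho$-replicable on a distribution $D$} if
\[
\Pr_{S,S',r}[\AAA(S;r)\ne\AAA(S';r)]\le\rho,
\]
where $S,S'$ are independent i.i.d.\ samples from $D$ and $r$ is internal randomness shared by the two runs. It is \emph{$\rho$-replicable} if this holds for every $D$.
\end{definition}

The main learning result of \cite{ILPS} concerns halfspaces with a margin. To a labeled example $(x,y)\in(\R^d\setminus\{0\})\times\{\pm1\}$ we associate the unit vector $z=yx/\|x\|$. Norms without a subscript are Euclidean.

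\begin{definition}[Learning with a Margin]
A distribution $D$ on labeled examples has \emph{margin $\tau$} if some unit vector $w^*$ satisfies $\ip{w^*}{z}\ge\tau$ almost surely. An \emph{$(\eps,\delta)$-learner for margin $\tau$} is an algorithm that, for every such $D$, outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr_D[h(x)\ne y]\le\eps$. It is \emph{proper} if $h$ is always a halfspace.
\end{definition}

The authors of \cite{ILPS} asked whether their sample bounds are tight. Kalavasis, Karbasi, Larsen, Velegkas and Zhou \cite{KKLVZ} improved them considerably and removed the dependence on $d$. In both papers, however, the best sample bound comes with an exponential running time. In this work we find the optimal sample bound and attain it in polynomial time (Table~\ref{tab}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
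 & Examples & Time\\
\hline
\cite{ILPS}, foams & $\widetilde O(d^{10/9}\eps^{-28/9}\tau^{-76/9}\rho^{-20/9})$ & exponential in $d$\\
\cite{ILPS}, boxes & $\widetilde O(d^{15/4}\eps^{-9/2}\tau^{-10}\rho^{-5/2})$ & polynomial\\
\cite{KKLVZ} & $\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2})$ & polynomial\\
\cite{KKLVZ} & $\widetilde O(\eps^{-2}\tau^{-6}\rho^{-2})$ & polynomial\\
\cite{KKLVZ} & $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$ & exponential in $\tau^{-2}$\\
\hline
Theorem~\ref{thm:upper} & $O(\eps^{-1}\tau^{-4}\rho^{-2}\log(1/\eps))$ & polynomial\\
Theorem~\ref{thm:lower} & $\Omega(\eps^{-1}\tau^{-4}\rho^{-2}\log(1/\eps))$ & unrestricted\\
\hline
\end{tabular}
\caption{Replicable learning of halfspaces with margin $\tau$, with $\delta=\rho$.}
\label{tab}
\end{table}

Running times are measured in the real-number model. Arithmetic, comparisons, elementary functions and uniform random reals have unit cost. We take integer parts only of numbers whose magnitude is polynomial in the parameters and the input coordinates.

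\subsection{Our Main Results}

\subsubsection{Upper Bounds}

\begin{enumerate}
\item \textbf{Sketching Product Distributions.}
Correlated sampling lets two runs that hold similar distributions draw the same outcome. Its standard implementation takes time proportional to the size of the domain, which is exponential for a product of $d$ distributions. In Section~\ref{sec:sketch} we first compress the product to a random weighted list of polynomial length. The list is unbiased, and the lists of two nearby products are close in $\ell_1$ (Theorem~\ref{thm:sketch}).

The list is built along a binary tree. At each node we multiply the lists of the two children and then thin the result at random. Thinning can push two lists apart, and a constant-factor loss at each of the $\log d$ levels would cost a power of $d$. We give a thinning rule that keeps about $e^{\lambda}d$ entries and increases the expected squared Hellinger distance by a factor of only $1+O(1/\lambda^2)$. With $\lambda$ of order $\sqrt{\log d}$, the loss over the whole tree is a constant.

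\item \textbf{Foams.}
In Section~\ref{sec:foams} we use the sketch to obtain the guarantee of the foams of \cite{KORW}, up to the constant, without their exponential running time.

\begin{theorem}[Theorem~\ref{thm:foam}, Restated]
There is a randomized rounding scheme $R:\R^d\to\Z^d$, computable in expected time $d^{3+o(1)}$, that commutes with integer translations and satisfies $\|R(x)-x\|_\infty<1$ and $\Pr[R(x)\ne R(x')]=O(\|x-x'\|)$.
\end{theorem}

It follows that a mean in $\R^d$ with bounded covariance can be estimated replicably to Euclidean error $\alpha$, in expected polynomial time, from $O(d^2/(\alpha^2\rho^2))$ samples (Corollary~\ref{cor:mean}). Hopkins, Impagliazzo, Kane, Liu and Ye \cite{HIKLY} proved that this sample size is optimal. Their efficient estimator uses nearly $d^3/(\alpha^2\rho^2)$ samples. They showed that closing the gap is equivalent to constructing efficient approximate tilings of low surface area, and left this as their main open question.

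\item \textbf{Learning Halfspaces.}
Section~\ref{sec:halfspaces} contains our main algorithm.

\begin{theorem}[Theorem~\ref{thm:upper}, Restated]
For all $d$ and all $\eps,\tau,\rho,\delta\in(0,1/2]$, there is a proper, $\rho$-replicable, polynomial-time $(\eps,\delta)$-learner for margin $\tau$ with sample complexity
\[
O\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

We average many independent runs of the Perceptron and consider a product distribution of roundings of the average. Sketching this distribution gives a short list of candidate halfspaces. We lower the weight of each candidate according to its error on fresh examples, and only then choose one. The roundings therefore need to be accurate only on average, which avoids a logarithmic loss in $\rho$ and $\delta$.
\end{enumerate}

\subsubsection{The Price of Replicability}

In Section~\ref{sec:lower} we show that every factor in the upper bound is needed.

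\begin{theorem}[Theorem~\ref{thm:lower}, Restated]
Let $\eps,\tau,\rho,\delta\in(0,1/64]$ and $d\ge C\tau^{-2}\log(1/(\eps\tau\rho))$, where $C$ is a universal constant. Every $\rho$-replicable $(\eps,\delta)$-learner for margin $\tau$ in $\R^d$, proper or not, has sample complexity
\[
\Omega\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

For constant $\delta$, an ordinary learner needs $\Theta(1/(\eps\tau^2))$ examples. Replicability thus multiplies the sample complexity by $\Theta(\tau^{-2}\rho^{-2}\log(1/\eps))$. The hard instance has about $\tau^{-2}$ rare positive clusters, each hidden in a negative background. A fixed hypothesis is accurate for only an $\eps^{\Omega(\tau^{-2})}$ fraction of the cluster locations. By Gaussian isoperimetry, the learner's output must then change often as the clusters move.

\paragraph{Related Work.}
The closest algorithms are those of \cite{KKLVZ}. We take from them the plan of averaging the outputs of a non-replicable learner and rounding the average without bias. They round each coordinate separately after a random projection, which makes the disagreement probability depend on an $\ell_1$ distance. Our additive dependence on $\delta$ comes from a rarely used non-replicable fallback, an idea that appears in \cite{Aamand,Composition,ZhangPointwise}. Replicable boosting was improved in \cite{LMS}, and list replicability of large-margin halfspaces is studied in \cite{Blondal}.

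Correlated sampling is due to \cite{Broder,KT,Holenstein} and was applied to replicability in \cite{GKM,BGH}. Our procedure $\select$ is a variant of it. Coordinating a product of distributions through their Hellinger distances goes back to Raz \cite{Raz}, and the $\sin^2$ profile that we use is the one in \cite{KORW}. The sketch has several relatives: merging lists along a tree \cite{Wagner}, unbiased thinning by thresholds \cite{DLT}, and the nearly scale-invariant weights of embezzling states \cite{vDH}. Convex tiles of small surface area are constructed in \cite{NR,NS}, and \cite{NS} samples its tile in polynomial time. Our cells need not be convex. We do not know of an earlier polynomial-time scheme with the guarantee of Theorem~\ref{thm:foam}.

Our lower bound follows the coin argument of \cite{ILPS} and its extension through isoperimetry in \cite{HIKLY}. For realizable learning of a finite class $\mathcal H$, Larsen, Mathiasen, Pabbaraju and Svendsen \cite{LMPS} proved a lower bound of order nearly $(\log|\mathcal H|)^{3/2}/\eps$. Zhang \cite{ZhangFinite} then obtained tight bounds, quadratic in $\log|\mathcal H|$ and in $1/\rho$, and reduced efficient learning of the full Boolean class to a product-sampling problem. Halfspaces with margin $\tau$ shatter about $\tau^{-2}$ points, and a quadratic bound for that many points has order $1/(\eps\tau^4\rho^2)$. We therefore claim no priority for the exponents in Theorem~\ref{thm:lower}. Its new feature is the factor $\log(1/\eps)$, which makes the bound tight.

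\paragraph{Open Questions and Future Work.}
Our lower bound needs the dimension to exceed $\tau^{-2}$ by a logarithmic factor. What is the sample complexity in lower dimension? Our algorithms are polynomial but slow, and we have not tried to optimize constants. Can foams be evaluated in nearly linear time? Finally, the sketch relies on independence between coordinates. An analogue for Markov chains or log-concave distributions could make further replicable algorithms efficient.

\section{Sketching Product Distributions}
\label{sec:sketch}

In this section we show how to compress a product distribution and how to choose a point from the result. A \emph{list} is a finitely supported nonnegative function, stored as its nonzero entries. For lists $p,q$ on the same set, write
\[
H^2(p,q)=\sum_v\big(\sqrt{p(v)}-\sqrt{q(v)}\big)^2 .
\]

\begin{definition}[Random Hash]
For a finite set $I$, a \emph{random hash on $\Z^I$} is the map $U(v)=(\xi_0+\sum_{i\in I}\xi_iv_i)\bmod 1$, where the $\xi$'s are independent and uniform in $[0,1)$.
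\end{definition}

The values of a random hash are uniform and pairwise independent. Indeed, $U(v)$ is uniform and independent of $(\xi_i)_{i\in I}$. For $v'\ne v$, the difference $U(v')-U(v)$ modulo $1$ is a function of $(\xi_i)_{i\in I}$, and it is uniform because some $v'_i-v_i$ is a nonzero integer.

\subsection{The Sketching Algorithm: An Overview}

Fix $d\ge1$ and $\eta\in(0,1]$, and set
\[
\ell=\max\{1,\lceil\log_2d\rceil\},\qquad \lambda=2\pi\sqrt{\ell},\qquad L=2d/\eta,\qquad K=Le^{\lambda}=d^{1+o(1)}/\eta .
\]
Let $\omega(t)=\sqrt{2/\lambda}\,\sin(\pi t/\lambda)$ for $t\in[0,\lambda]$, and $\omega(t)=0$ otherwise. Let $\psi(s)=\omega(\ln(s/L))^2/s$ for $s>0$, and $\psi(0)=0$. The \emph{thinning rule} replaces a weight $a>0$ whose hash value is $u\in[0,1)$ by
\[
\Phi(a,u)=\sum_{k=0}^{\infty}\psi\Big(\frac{k+u}{a}\Big).
\]
We put $\Phi(0,u)=0$. Since $\psi$ vanishes outside $(L,K)$, only the terms with $k+u<Ka$ need to be evaluated.

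\begin{algorithm}[H]
\caption{$\sketch_\eta(p_1,\dots,p_d;r)$}
Input: finitely supported probability distributions $p_1,\dots,p_d$ on $\Z$\\
Output: a list on $\Z^d$
\begin{algorithmic}[1]
\STATE Fix a binary tree of depth at most $\ell$ with leaves $1,\dots,d$; name each node by its set of leaves
\STATE $W_{\{i\}}\gets p_i$ for each leaf $i$
\FOR{each internal node $I$ with children $I_0,I_1$, from the bottom up}
\STATE $U_I\gets_r$ a fresh random hash on $\Z^I$
\STATE $A_I(v_0,v_1)\gets W_{I_0}(v_0)\,W_{I_1}(v_1)$ for all pairs of nonzero entries
\STATE $W_I(v)\gets\Phi(A_I(v),U_I(v))$ for all nonzero entries of $A_I$
\ENDFOR
\RETURN $W=W_{\{1,\dots,d\}}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sketching]
\label{thm:sketch}
Let $P=p_1\times\dots\times p_d$ and $W=\sketch_\eta(p_1,\dots,p_d;r)$. The following hold over the choice of $r$.
\begin{enumerate}
\item[(i)] $\E W(v)=P(v)$ for every $v$.
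\item[(ii)] $\Var\big(\sum_vf(v)W(v)\big)\le\eta$ for every $f:\Z^d\to[0,1]$.
\item[(iii)] If $W'=\sketch_\eta(p'_1,\dots,p'_d;r)$, then $\E\|W-W'\|_1\le4\big(\sum_iH^2(p_i,p'_i)\big)^{1/2}$.
\item[(iv)] If $M\ge K$ and each $p_i$ has at most $M$ entries, then the expected number of entries of $W$ is at most $M$, and the expected running time is $O(M^2d\ell)$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of $\sketch$}

The theorem rests on four properties of the thinning rule. The last one explains the choice of $\psi$: changing $a$ only translates the wide window $\omega$ on a logarithmic scale.

\begin{lemma}[Thinning]
\label{lem:thin}
Let $U$ be uniform in $[0,1)$ and let $a,b\ge0$. Then
\begin{enumerate}
\item[(a)] $\E\,\Phi(a,U)=a$;
\item[(b)] $\Pr[\Phi(a,U)>0]\le Ka$;
\item[(c)] $\E\,\Phi(a,U)^2\le a^2+a/L$;
\item[(d)] $\E\big(\sqrt{\Phi(a,U)}-\sqrt{\Phi(b,U)}\big)^2\le(1+1/\ell)\,(\sqrt a-\sqrt b)^2$.
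\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a)--(c) are trivial if $a=0$, and (d) follows from (a) if $ab=0$. So let $a,b>0$. The function $\omega$ is Lipschitz, with $\int\omega^2=1$ and $\int(\omega')^2=\pi^2/\lambda^2$.

For (a), we have $\E\,\Phi(a,U)=\int_0^\infty\psi(t/a)\,dt=a\int\omega^2=a$. For (b), a nonzero term requires $U<Ka$.

For (c), the function $t\mapsto\ln\psi(Le^t)$ is concave on $(0,\lambda)$, so $\psi$ is unimodal. Its maximum is at most $2/(\lambda L)$, so its total variation is at most $4/(\lambda L)\le1/L$. The $k$th term of $\Phi(a,u)$ differs from $\int_k^{k+1}\psi(t/a)\,dt$ by at most the variation of $\psi(\cdot/a)$ on $[k,k+1]$. Hence $0\le\Phi(a,u)\le a+1/L$ for all $u$, and (c) follows from (a).

For (d), let $\sigma=\ln(a/b)$. Applying Cauchy--Schwarz to the sums over $k$ gives
\[
\E\sqrt{\Phi(a,U)\Phi(b,U)}\ \ge\ \int_0^\infty\!\sqrt{\psi(t/a)\psi(t/b)}\,dt\ =\ \sqrt{ab}\int_{\R}\omega(t)\,\omega(t+\sigma)\,dt .
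\]
Moreover,
\[
2-2\int\omega(t)\,\omega(t+\sigma)\,dt=\int\big(\omega(t+\sigma)-\omega(t)\big)^2dt\le\sigma^2\int(\omega')^2=\frac{\sigma^2}{4\ell}.
\]
By (a), the left side of (d) is therefore at most $(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\sigma^2/(4\ell)$. To finish, note that
$(\sqrt a-\sqrt b)^2=4\sqrt{ab}\,\sinh^2(\sigma/4)\ge\sqrt{ab}\,\sigma^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $P_I=\prod_{i\in I}p_i$. The list $W_I$ is supported inside the finite support of $P_I$. It depends only on the hashes in the subtree of $I$, so the lists at the two children of $I$ and the hash $U_I$ are mutually independent.

\textbf{Mean:} Lemma~\ref{lem:thin}(a) and induction give $\E W_I=\E A_I=P_I$. This proves (i). In particular, $Z_I=\|W_I\|_1$ has mean $1$.

\textbf{Variance:} For all $v,v'$ we have $\E[W_I(v)W_I(v')\mid A_I]\ge A_I(v)A_I(v')$. For $v\ne v'$ this is an equality by pairwise independence, and for $v=v'$ it is Jensen's inequality. The expectation of $A_I(v)A_I(v')$ factors over the two children. By induction, $\E[W_I(v)W_I(v')]\ge P_I(v)P_I(v')$, so all covariances are nonnegative. Consequently
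\[
\Var\Big(\sum_vf(v)W(v)\Big)=\sum_{v,v'}f(v)f(v')\,\Cov(W(v),W(v'))\le\Var(\|W\|_1).
\]
By Lemma~\ref{lem:thin}(c) and pairwise independence, $\E[Z_I^2\mid A_I]\le\|A_I\|_1^2+\|A_I\|_1/L$. Since $\E Z_{I_0}^2,\E Z_{I_1}^2\ge1$,
\[
\E Z_I^2\le\E Z_{I_0}^2\,\E Z_{I_1}^2+1/L\le(1+1/L)\,\E Z_{I_0}^2\,\E Z_{I_1}^2 .
\]
There are $d-1$ internal nodes, so $\Var(\|W\|_1)\le e^{d/L}-1=e^{\eta/2}-1\le\eta$. This proves (ii).

\textbf{Stability:} Primes denote the lists of the second run. Put
\[
\alpha_I=\E\sum_v\sqrt{W_I(v)W'_I(v)}\in[0,1],\qquad \Delta_I=\E H^2(W_I,W'_I)=2-2\alpha_I .
\]
The two subtrees of $I$ are independent, so
\[
\E H^2(A_I,A'_I)=2-2\alpha_{I_0}\alpha_{I_1}\le\Delta_{I_0}+\Delta_{I_1}.
\]
Condition on $A_I,A'_I$ and apply Lemma~\ref{lem:thin}(d) to each $v$. This gives $\Delta_I\le(1+1/\ell)(\Delta_{I_0}+\Delta_{I_1})$. The tree has depth at most $\ell$, so $\E H^2(W,W')\le e\sum_iH^2(p_i,p'_i)$. By Cauchy--Schwarz,
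\[
\E\|W-W'\|_1\le\big(\E H^2(W,W')\big)^{1/2}\Big(\E\sum_v\big(\sqrt{W(v)}+\sqrt{W'(v)}\big)^2\Big)^{1/2}\le2\big(\E H^2(W,W')\big)^{1/2}.
\]
Since $2\sqrt e<4$, this proves (iii).

\textbf{Running time:} By Lemma~\ref{lem:thin}(b), the list at an internal node has at most $K\,\E\|A_I\|_1=K$ entries in expectation. By independence, $A_I$ has at most $M^2$ entries in expectation. An entry of weight $a$ takes time $O(|I|+Ka)$ to form, hash and thin. Node $I$ therefore takes expected time $O(M^2|I|)$. The sizes $|I|$ of the internal nodes sum to at most $d\ell$.
\end{proof}

\subsection{Selecting from a List}

The next procedure chooses an entry of a list whose total weight need not be $1$. If the total weight is small, it may return $\bot$ instead.

\begin{algorithm}[H]
\caption{$\select(q;r)$}
Input: a list $q$ on $\Z^d$\\
Output: an entry of $q$, or $\bot$
\begin{algorithmic}[1]
\STATE $q(\bot)\gets\max\{0,\,1/2-\|q\|_1\}$, where $\|\cdot\|_1$ sums over $\Z^d$ only
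\FOR{round $t=1,2,\dots$}
\STATE $U\gets_r$ a fresh random hash on $\Z^d$, with an independent uniform value $U(\bot)$
\STATE $T\gets\{v\in\Z^d\cup\{\bot\}:U(v)<q(v)\}$
\IF{$T\ne\emptyset$}
\RETURN the lexicographically first element of $T$, with $\bot$ ordered last
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Selection]
\label{lem:select}
The expected number of rounds of $\select(q;r)$ is at most $3$. It returns each $v\in\Z^d$ with probability at most $3q(v)$, and it never returns $\bot$ if $\|q\|_1\ge1/2$. For any two lists,
\[
\Pr_r[\select(q;r)\ne\select(q';r)]\le6\|q-q'\|_1 .
\]
\end{lemma}

\begin{proof}
In each round, $\mu=\E|T|=\sum_{v\in\Z^d\cup\{\bot\}}\min\{1,q(v)\}\ge1/2$. Pairwise independence gives $\E|T|^2\le\mu+\mu^2$, so $\Pr[T\ne\emptyset]\ge\mu^2/(\mu+\mu^2)\ge1/3$. Round $t$ is thus reached with probability at most $(2/3)^{t-1}$, and these bounds sum to $3$.

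Whether round $t$ is reached is independent of its hash. In that round, $v\in T$ with probability at most $q(v)$, which gives the claims about a single run. If two runs return different values, then their sets $T,T'$ differ in some round that the first run reaches. In a given round this has probability at most $\|q-q'\|_1+|q(\bot)-q'(\bot)|\le2\|q-q'\|_1$.
\end{proof}

\section{Foams and Statistical Queries}
\label{sec:foams}

As a first application we round points of $\R^d$. As in \cite{KORW}, we shift the point by a random vector that tends to keep it away from the cell boundaries. In each coordinate the shift is $0$ or $1/2$.

\begin{algorithm}[H]
\caption{$\foam(x;r)$}
Input: $x\in\R^d$\\
Output: a point $R(x)\in\Z^d$
\begin{algorithmic}[1]
\STATE $p_i(b)\gets\sin^2(\pi(x_i+b/2))$ for $b\in\{0,1\}$ and $i=1,\dots,d$
\FOR{attempt $t=1,2,\dots$, using fresh parts $r_t,r'_t$ of $r$}
\STATE $v\gets\select(\sketch_{1/8}(p_1,\dots,p_d;r_t);r'_t)$
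\IF{$v\ne\bot$}
\RETURN $\lfloor x+v/2\rfloor$, taken coordinatewise
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Foams in Polynomial Time]
\label{thm:foam}
For every $x\in\R^d$, the value $R(x)=\foam(x;r)$ is computed in expected time $d^{3+o(1)}$. It satisfies $\|R(x)-x\|_\infty<1$, and $R(x+u)=R(x)+u$ for all $u\in\Z^d$. For all $x,x'\in\R^d$,
\[
\Pr_r[R(x)\ne R(x')]\le160\,\|x-x'\| .
\]
\end{theorem}

\begin{proof}
The distance bound is immediate. The translation rule holds because the $p_i$ depend only on $x$ modulo $1$.

\textbf{Running time:} By Theorem~\ref{thm:sketch}(ii) and Chebyshev's inequality, a sketch has total weight below $1/2$ with probability at most $1/2$. So there are at most $2$ attempts in expectation. Each takes expected time $O(K^2d\ell)=d^{3+o(1)}$.

\textbf{Stability:} Let $\xi=\|x-x'\|$; we may assume $\xi\le1/160$. We have
\[
H^2(p_i,p'_i)\le(\sin\pi x_i-\sin\pi x'_i)^2+(\cos\pi x_i-\cos\pi x'_i)^2\le\pi^2(x_i-x'_i)^2 .
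\]
By Theorem~\ref{thm:sketch}(iii) and Lemma~\ref{lem:select}, a given attempt has different results for $x$ and $x'$ with probability at most $24\pi\xi$. Summing over the attempts reached on input $x$, the final vectors $v,v'$ differ with probability at most $48\pi\xi$.

Now suppose $v=v'$ but the outputs differ in coordinate $i$. Then $x_i+v_i/2$ is within $|x_i-x'_i|$ of an integer, so $p_i(v_i)\le\pi^2(x_i-x'_i)^2$. Under $P=\prod_ip_i$, the vectors $v$ that satisfy this inequality for some $i$ have total mass at most $2\pi^2\xi^2$. By Lemma~\ref{lem:select} and Theorem~\ref{thm:sketch}(i), the final vector equals any given $v$ with probability at most $2\cdot3P(v)$. Altogether, $\Pr[R(x)\ne R(x')]\le48\pi\xi+12\pi^2\xi^2\le160\xi$.
\end{proof}

\begin{corollary}[Mean Estimation]
\label{cor:mean}
Let $\alpha,\rho\in(0,1)$. There is an algorithm that uses $O(d/(\alpha^2\rho^2))$ samples and expected polynomial time and has the following guarantee. On every distribution over $\R^d$ whose coordinates have variance at most $1$, it is $\rho$-replicable, and with probability at least $1-\rho$ it returns the mean to within $\alpha$ in $\ell_\infty$.
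\end{corollary}

\begin{proof}
Let $\mu$ be the mean and $\hat\mu$ the average of $n=\lceil2^{18}d/(\alpha^2\rho^2)\rceil$ samples. Return $(\alpha/2)R(2\hat\mu/\alpha)$. Since $\E\|\hat\mu-\mu\|^2\le d/n$, two runs disagree with probability at most $160(2/\alpha)\sqrt{2d/n}\le\rho$. The error exceeds $\alpha$ only if $\|\hat\mu-\mu\|>\alpha/2$, which has probability at most $4d/(n\alpha^2)\le\rho$.
\end{proof}

In particular, this algorithm answers $d$ nonadaptive statistical queries with tolerance $\alpha$. Replacing $\alpha$ by $\alpha/\sqrt d$ gives Euclidean error $\alpha$ from $O(d^2/(\alpha^2\rho^2))$ samples.

\section{Learning Halfspaces}
\label{sec:halfspaces}

We now apply the sketch to learning. Examples are represented by their unit vectors $z=yx/\|x\|$, and halfspaces by their normal vectors. For $w\in\R^d$, define the error and the hinge loss
\[
\err(w)=\Pr_{z\sim D}[\ip wz\le0],\qquad F(w)=\E_{z\sim D}\max\{0,1-\ip wz\}.
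\]

\subsection{Replicable Halfspace Learner: An Overview}

Let $\eps,\tau,\rho,\delta\in(0,1/2]$. We use the parameters
\begin{gather*}
\beta=\frac1{\sqrt{8\ln(64/\eps)}},\qquad m=\Big\lceil\frac{640}{\eps\tau^2}\Big\rceil,\qquad B=\Big\lceil\Big(\frac{600}{\beta\tau\rho}\Big)^2\Big\rceil,\qquad \eta=\frac{\rho}{320},\\
n_1=\Big\lceil\frac{5000}{\eps\rho^2}+\frac{8\ln(6/\delta)}{\eps}\Big\rceil,\qquad k=\lfloor\tau^{-2}\rfloor .
\end{gather*}
Let $n_2$ be the least integer $n_2\ge k$ with $(n_2+1)^ke^{-\eps(n_2-k)}\le\delta/2$.

The first stage averages the iterates of $B$ independent runs of the Perceptron with a margin. It also reports the total loss it suffered.

\begin{algorithm}[H]
\caption{$\avg(S_0)$}
Input: a sample $S_0$ consisting of $B$ batches of $m$ examples\\
Output: a vector $\bar w$ and a total loss $\Lambda$
\begin{algorithmic}[1]
\STATE $\Lambda\gets0$
\FOR{each batch}
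\STATE $w\gets0$
\FOR{each example $z$ in the batch}
\STATE Record $w$, and add $\max\{0,1-\ip wz\}$ to $\Lambda$
\IF{$\ip wz<1$ and $\|w+z\|\le3/\tau$}
\STATE $w\gets w+z$
\ENDIF
\ENDFOR
\ENDFOR
\RETURN the average $\bar w$ of the $Bm$ recorded vectors, and $\Lambda$
\end{algorithmic}
\end{algorithm}

The second stage rounds $\bar w/\beta$ to an integer vector. For $t\in\R$, write $t=j+u-1/2$ with $j\in\Z$ and $u\in[0,1)$. Let $\nu_t$ be the quadratic spline distribution
\[
\nu_t(j-1)=\frac{(1-u)^2}{2},\qquad \nu_t(j)=\frac12+u(1-u),\qquad \nu_t(j+1)=\frac{u^2}{2}.
\]

\begin{algorithm}[H]
\caption{$\learner(S_0,S_1,S_2;r_1,r_2)$}
\label{alg:main}
Input: independent samples $S_0,S_1,S_2$ from $D$, of sizes $Bm,n_1,n_2$\\
Output: the normal vector of a halfspace
\begin{algorithmic}[1]
\STATE $(\bar w,\Lambda)\gets\avg(S_0)$
\STATE $W\gets\sketch_\eta(\nu_{\bar w_1/\beta},\dots,\nu_{\bar w_d/\beta};r_1)$ \label{ln:sketch}
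\STATE $q(v)\gets f(v)W(v)$, where $f(v)=\max\{0,1-2\,\herr(v)/\eps\}$ and $\herr$ is the error on $S_1$
\STATE $\hat v\gets\select(q;r_2)$ \label{ln:select}
\IF{$\hat v\ne\bot$}
\RETURN $\hat v$
\ENDIF
\IF{$\Lambda>2B/\tau^2$}
\RETURN the fixed vector $e_1$ \label{ln:default}
\ENDIF
\STATE \emph{Fallback:} $w\gets0$; at most $k$ times, if some $z\in S_2$ has $\ip wz\le0$, add the first such $z$ to $w$ \label{ln:fallback}
\RETURN $w$ (or $e_1$, if $w=0$)
\end{algorithmic}
\end{algorithm}

By Theorem~\ref{thm:sketch}(iv) and Lemma~\ref{lem:select}, on every sample lines~\ref{ln:sketch}--\ref{ln:select} take expected time at most some $T_0=O(K^2d\ell+Kdn_1)$. If they run for more than $20T_0/\rho$ steps, the algorithm abandons them and jumps to the fallback. In the analysis, $W$, $q$ and $\hat v$ denote the values these lines would produce with no time limit.

The fallback is not replicable, so it must be rare. The test on $\Lambda$ keeps it rare even when $D$ has no margin.

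\begin{theorem}[Replicable Halfspace Learner]
\label{thm:upper}
Let $\eps,\tau,\rho,\delta\in(0,1/2]$. Algorithm $\learner$ is a proper $(\eps,\delta)$-learner for margin $\tau$ in $\R^d$, and it is $\rho$-replicable on every distribution. It runs in worst-case time $\poly(d,1/\eps,1/\tau,1/\rho,\log(1/\delta))$ and has sample complexity
\[
O\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

The proof uses three lemmas, which follow in Section~\ref{sec:lemmas}.

\begin{proof}
Write $P=\prod_i\nu_{\bar w_i/\beta}$, and let $\mathcal E$ be the event $\Lambda\le2B/\tau^2$. Note that $W$ depends only on $(S_0,r_1)$ and has $\E\|W\|_1=1$, while $f$ depends only on $S_1$.

\textbf{Correctness:} Suppose $D$ has margin $\tau$. By Lemma~\ref{lem:avg}(b), $\mathcal E$ holds almost surely, so line~\ref{ln:default} is not used. By Lemmas~\ref{lem:select} and~\ref{lem:valid},
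\[
\Pr[\hat v\ne\bot\text{ and }\err(\hat v)>\eps]\le3\sum_{v:\,\err(v)>\eps}\E f(v)\,\E W(v)\le3e^{-\eps n_1/8}\le\delta/2 .
\]
For the fallback we use the usual mistake and compression bounds \cite{Novikoff,LW}. After $j$ updates, $\tau j\le\|w\|\le\sqrt j$, so more than $k$ updates are impossible. The fallback therefore finds a sum of at most $k$ examples of $S_2$ that makes no mistake on $S_2$. There are at most $(n_2+1)^k$ index sequences for such a sum. For each one, the probability that the sum has error above $\eps$ and is correct on all the other examples is at most $e^{-\eps(n_2-k)}$. So the fallback vector determined by $S_2$ has error above $\eps$ with probability at most $\delta/2$. The total failure probability is at most $\delta$.

\textbf{Fallback rate:} Now let $D$ be arbitrary. We show that a run uses the fallback with probability at most $\rho/5$. It does so only if the time limit is exceeded, or if $\mathcal E$ holds and $\hat v=\bot$. There are four ways for this to happen, each of probability at most $\rho/20$.
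\begin{enumerate}
\item The time limit is exceeded. The bound is Markov's inequality.
\item $\mathcal E$ holds but $F(\bar w)>\eps/128$. The bound is Lemma~\ref{lem:avg}(c).
\item $F(\bar w)\le\eps/128$ but $\E_{v\sim P}f(v)<3/4$. Fix $S_0$. Then $\E_{v\sim P}\herr(v)$ is an average of $n_1$ i.i.d.\ variables in $[0,1]$, whose mean is at most $\eps/32$ by Lemma~\ref{lem:round}(b). By Chebyshev's inequality it exceeds $\eps/8$ with probability at most $4/(\eps n_1)\le\rho/20$. Otherwise $\E_{v\sim P}f(v)\ge1-(2/\eps)(\eps/8)=3/4$.
\item $\E_{v\sim P}f(v)\ge3/4$ but $\|q\|_1<1/2$. Fix $S_0$ and $S_1$. By Theorem~\ref{thm:sketch}, $\|q\|_1$ has mean $\E_{v\sim P}f(v)$ and variance at most $\eta$. So the probability is at most $16\eta=\rho/20$.
\end{enumerate}
If $\mathcal E$ holds and none of these occurs, then $\|q\|_1\ge1/2$, and $\hat v\ne\bot$ by Lemma~\ref{lem:select}.

\textbf{Replicability:} Consider two runs on an arbitrary $D$, the second marked by primes. Since $0\le f'\le1$,
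\[
\|q-q'\|_1\le\|W-W'\|_1+\sum_vW(v)\,|f(v)-f'(v)| .
\]
Theorem~\ref{thm:sketch}(iii), Lemma~\ref{lem:round}(a) and Lemma~\ref{lem:avg}(a) give
\[
\E\|W-W'\|_1\le\frac{4\sqrt{3/2}}{\beta}\,\E\|\bar w-\bar w'\|\le\frac{4\sqrt{27}}{\beta\tau\sqrt B}\le0.035\rho .
\]
The list $W$ is independent of $(f,f')$. By Lemma~\ref{lem:valid}, the second term has expectation at most $\sqrt{8/(\eps n_1)}\le0.04\rho$. Lemma~\ref{lem:select} now yields $\Pr[\hat v\ne\hat v']\le0.45\rho$. If $\hat v=\hat v'$ and neither run uses the fallback, then both return $\hat v$ or both return $e_1$. So the outputs differ with probability at most $0.45\rho+2\rho/5<\rho$.

\textbf{Sample complexity and running time:} We have $Bm=O(\eps^{-1}\tau^{-4}\rho^{-2}\log(1/\eps))$, and $n_1$ is within the claimed bound. Also $n_2=O(\eps^{-1}(k\log(k/\eps)+\log(1/\delta)))$, where $k\log(k/\eps)=O(\tau^{-4}\log(1/\eps))$. The time limit is polynomial because $K=d^{1+o(1)}/\eta$. The remaining lines take time $O(d(Bm+kn_2))$.
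\end{proof}

\subsection{Replicable Halfspace Learner: Lemmas}
\label{sec:lemmas}

The first lemma combines the classical analysis of the Perceptron with an online-to-batch conversion in the style of \cite{CCG}.

\begin{lemma}[Averaged Perceptron]
\label{lem:avg}
Let $(\bar w,\Lambda)=\avg(S_0)$.
\begin{enumerate}
\item[(a)] For every $D$, two independent runs satisfy $\E\|\bar w-\bar w'\|^2\le18/(\tau^2B)$.
\item[(b)] If $D$ has margin $\tau$, then $\Lambda\le2B/\tau^2$ almost surely.
\item[(c)] For every $D$, $\Pr[\Lambda\le2B/\tau^2\text{ and }F(\bar w)>\eps/128]\le\rho/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $\bar w$ is the mean of $B$ i.i.d.\ batch averages, each of norm at most $3/\tau$.

(b) Consider one batch, run without the condition $\|w+z\|\le3/\tau$. An update with loss $l=1-\ip wz$ adds $3-2l$ to $\|w\|^2$ and at least $\tau$ to $\ip{w^*}{w}$. After $j$ updates with total loss $\Lambda_j$, we thus have
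\[
\tau^2j^2\le\|w\|^2=3j-2\Lambda_j .
\]
So $j\le3/\tau^2$ and $\|w\|\le3/\tau$, and the omitted condition never blocks an update. Moreover $2\Lambda_j\le3j-\tau^2j^2\le9/(4\tau^2)$. Examples that cause no update have zero loss, so each batch contributes less than $2/\tau^2$.

(c) Let $w_t$ be the $t$th recorded vector and $l_t$ the loss it suffers, for $t=1,\dots,Bm$. Then $X_t=\tau l_t/4$ lies in $[0,1]$, and its conditional mean given the past is $\mu_t=\tau F(w_t)/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-\mu_t/2}$. Hence $\E\exp(\sum_t(\mu_t/2-X_t))\le1$. By Markov's inequality, except with probability $\rho/20$,
\[
\sum_tF(w_t)\le2\Lambda+\frac8\tau\ln\frac{20}{\rho}\le2\Lambda+\frac B\tau .
\]
If also $\Lambda\le2B/\tau^2$, then convexity of $F$ gives $F(\bar w)\le5/(m\tau^2)\le\eps/128$.
\end{proof}

\begin{lemma}[Rounding Distribution]
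\label{lem:round}
For all $t,t'\in\R$ and $w\in\R^d$:
\begin{enumerate}
\item[(a)] $H^2(\nu_t,\nu_{t'})\le\frac32(t-t')^2$.
\item[(b)] If $v\sim\prod_i\nu_{w_i/\beta}$, then $\E\,\err(v)\le2F(w)+\eps/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The curve $t\mapsto\sqrt{\nu_t}$ in $\ell_2(\Z)$ is continuous and piecewise smooth. Its squared speed is
\[
\frac12+\frac{(1-2u)^2}{2+4u(1-u)}+\frac12\le\frac32 .
\]

(b) The distribution $\nu_t$ has mean $j+(u^2-(1-u)^2)/2=t$ and is supported in an interval of length $2$. For a unit vector $z$, Hoeffding's inequality gives
\[
\Pr_v[\ip{\beta v-w}{z}\le-1/2]\le e^{-1/(8\beta^2)}=\eps/64 .
\]
If $\ip vz\le0$, then either this event occurs or $\ip wz\le1/2$. The latter has probability at most $2F(w)$ over $z\sim D$.
\end{proof}

\begin{lemma}[Validation Weights]
\label{lem:valid}
Fix $v\in\Z^d$, and let $f,f'$ be computed from independent samples of size $n_1$. If $\err(v)>\eps$, then $\E f(v)\le e^{-\eps n_1/8}$. In all cases, $\E|f(v)-f'(v)|\le\sqrt{8/(\eps n_1)}$.
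\end{lemma}

\begin{proof}
Suppose $\err(v)>\eps$. Then $f(v)>0$ requires $\herr(v)<\err(v)/2$, which has probability at most $e^{-\eps n_1/8}$ by a Chernoff bound. This proves the first claim. It also proves the second in this case, because $2e^{-x}\le x^{-1/2}$ for all $x>0$. If $\err(v)\le\eps$, then $\herr(v)$ has variance at most $\eps/n_1$, so $\E|f(v)-f'(v)|\le(2/\eps)\sqrt{2\eps/n_1}$.
\end{proof}

\section{Halfspace--Replicability Lower Bound}
\label{sec:lower}

Could a learner with unlimited time, or with more general hypotheses, use fewer examples? In this section we show that it could save at most a constant factor. This remains true if replicability is required only on distributions that have a margin.

\begin{theorem}[Halfspace--Replicability Lower Bound]
\label{thm:lower}
There is a universal constant $C$ such that the following holds. Let $\eps,\tau,\rho,\delta\in(0,1/64]$ and $d\ge C\tau^{-2}\log(1/(\eps\tau\rho))$. Let $\AAA$ be an $(\eps,\delta)$-learner for margin $\tau$ in $\R^d$ that uses $n$ examples and may output any measurable classifier. If $\AAA$ is $\rho$-replicable on every distribution with margin $\tau$, then
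\[
n=\Omega\left(\frac{\log(1/\eps)}{\eps\tau^4\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

We reduce to a statement about problems with a Gaussian parameter, which is proved afterwards as Lemma~\ref{lem:iso}. Throughout, $\gamma$ is the standard Gaussian measure and $\TV$ is total variation distance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the two terms separately.

\textbf{The confidence term:} Put mass $1-2\eps$ on $(e_1,+1)$, and mass $2\eps$ on either $(e_2,+1)$ or $(e_2,-1)$. Both distributions have margin $1/\sqrt2$. A sample that misses $e_2$ carries no information about its label. So on one of the two distributions $\AAA$ fails with probability at least $\frac12(1-2\eps)^n$. This gives $n=\Omega(\log(1/\delta)/\eps)$.

\textbf{The hard family:} For the other term, we may assume $n\le n_0=\eps^{-1}\tau^{-4}\rho^{-2}\ln(1/\eps)$. Let $s=\lfloor1/(64\tau^2)\rfloor\ge64$. Choose an integer $k=O(\log(1/(\eps\tau\rho)))$ so that $\zeta=4e^{-k/800}$ satisfies
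\begin{equation}
\label{eq:zeta}
(s+2n_0)\,\zeta\le\min\{\eps,\rho\}.
\end{equation}
For $C$ large enough, $\R^d$ contains $s$ disjoint blocks of $k+1$ coordinates. For $u\in\R^k$, let $x(i,u)$ equal $(1,u/\sqrt k)$ on block $i$ and zero elsewhere.

For $c=(c_1,\dots,c_s)\in(\R^k)^s$, define $D_c$ as follows. Draw $i$ uniformly from $\{1,\dots,s\}$ and $g\sim N(0,I_k)$. With probability $8\eps$, output $(x(i,c_i+g),+1)$. Otherwise, output $(x(i,\sqrt2g),-1)$.

The Kullback--Leibler divergence between $D_c$ and $D_{c'}$ is $(4\eps/s)\|c-c'\|^2$. By Pinsker's inequality,
\begin{equation}
\label{eq:kappa}
\TV(D_c^n,D_{c'}^n)\le\kappa\|c-c'\|,\qquad\text{where }\kappa=\sqrt{2n\eps/s}.
\end{equation}

\textbf{The margin:} Call $c$ \emph{typical} if $0.9k\le\|c_i\|^2\le1.1k$ for all $i$. Call a draw $(i,g)$ \emph{typical} if $\|g\|^2\le1.1k$ and $|\ip{c_i}{g}|\le0.1k$. We use the standard bound $\Pr[|\|g\|^2-k|>0.1k]\le2e^{-k/800}$ and, for typical $c$, the Gaussian tail bound $\Pr[|\ip{c_i}{g}|>0.1k]\le2e^{-k/220}$. They show that $c\sim\gamma$ is atypical with probability at most $s\zeta$, and that for typical $c$ a draw is atypical with probability at most $\zeta$.

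For typical $c$, let $\widetilde D_c$ be $D_c$ conditioned on a typical draw, so that $\TV(D_c,\widetilde D_c)\le\zeta$. Let $w$ equal $(-1/2,c_i/\sqrt k)$ on each block $i$ and zero elsewhere. Then $\|w\|^2\le1.35s$. Every example of $\widetilde D_c$ has $\|x\|^2\le3.4$. Positive examples have $\ip wx\ge-0.5+0.9-0.1=0.3$, and negative ones have $\ip wx\le-0.5+0.1\sqrt2<-0.3$. So $\widetilde D_c$ has margin
\[
\frac{0.3}{\sqrt{1.35\cdot3.4\,s}}\ge\frac1{8\sqrt s}\ge\tau ,
\]
and the guarantees of $\AAA$ apply to it.

For a classifier $h$, let $\Gamma_h$ be the set of $c$ such that $h$ has error at most $2\eps$ on $D_c$. Draw $c\sim\gamma$ and then independent samples $S,S'\sim D_c^n$. Comparing with samples from $\widetilde D_c$ and using \eqref{eq:zeta}, we obtain
\begin{equation}
\label{eq:avg}
\Pr[\AAA(S;r)\ne\AAA(S';r)]\le2\rho,\qquad \Pr[c\notin\Gamma_{\AAA(S;r)}]\le\delta+\rho .
\end{equation}

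\textbf{Each hypothesis fits few parameters:} Fix $h$, and put
\[
a_i=\Pr_g[h(x(i,\sqrt2g))=1],\qquad f_i(c_i)=\Pr_g[h(x(i,c_i+g))=1].
\]
Let $\bar a$ and $\bar f$ be their averages over $i$. The error of $h$ on $D_c$ is $(1-8\eps)\bar a+8\eps(1-\bar f)$. If $\bar a>4\eps$, then $\Gamma_h$ is empty. Assume $\bar a\le4\eps$, and note that $c\in\Gamma_h$ implies $\bar f\ge3/4$.

For $c\sim\gamma$, the variables $f_i(c_i)\in[0,1]$ are independent. Their means are $a_i$, because $c_i+g$ and $\sqrt2g$ then have the same distribution. With $\theta=1/(4\eps)$, convexity gives $\E\,\theta^{f_i(c_i)}\le1+(\theta-1)a_i\le e^{\theta a_i}$. By Markov's inequality,
\begin{equation}
\label{eq:small}
\gamma(\Gamma_h)\le\theta^{-3s/4}e^{\theta s\bar a}\le\big(e\,(4\eps)^{3/4}\big)^s\le\eps^{s/4}.
\end{equation}
The last step uses $e\cdot4^{3/4}<8\le\eps^{-1/2}$.

\textbf{Conclusion:} By \eqref{eq:kappa}, \eqref{eq:avg} and \eqref{eq:small}, Lemma~\ref{lem:iso} applies with $Q_c=D_c^n$, $J=(s/4)\ln(1/\eps)\ge4$ and $\rho_0=2\rho$. It gives $2n\eps/s\ge J/(128\rho)^2$. Since $s\ge1/(128\tau^2)$,
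\[
n\ge\frac{s^2\ln(1/\eps)}{2^{17}\eps\rho^2}\ge\frac{\ln(1/\eps)}{2^{31}\eps\tau^4\rho^2}.\qedhere
\]
\end{proof}

Let $\varphi$ be the standard normal density and $\tail(b)=\int_b^\infty\varphi$. The Gaussian isoperimetric inequality \cite{Borell,ST} states that if a Borel set has $\gamma$-measure $\tail(b)$, then its Euclidean $t$-neighborhood has $\gamma$-measure at least $\tail(b-t)$ for every $t>0$. We also use the elementary bound $\varphi(b)\ge b\,\tail(b)$.

\begin{lemma}[Lower Bound for a Gaussian Parameter]
\label{lem:iso}
Let $(Q_c)_{c\in\R^M}$ be distributions on the inputs of an algorithm $\AAA$, with $\TV(Q_c,Q_{c'})\le\kappa\|c-c'\|$ for some $\kappa>0$. For each output $h$, let $\Gamma_h\subseteq\R^M$ satisfy $\gamma(\Gamma_h)\le e^{-J}$, where $J\ge4$. Draw $c\sim\gamma$ and then independent $S,S'\sim Q_c$. If
\[
\Pr[\AAA(S;r)\ne\AAA(S';r)]\le\rho_0\le\frac1{14}\qquad\text{and}\qquad\Pr[c\notin\Gamma_{\AAA(S;r)}]\le\frac1{14},
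\]
then $\kappa\ge\sqrt J/(64\rho_0)$.
\end{lemma}

\begin{proof}
Put $b_0=\sqrt J/2\ge1$ and $t=\min\{1/(4\kappa),1/b_0\}\le1$. We have
\[
\tail(b_0)\ge\varphi(b_0+1)\ge(2\pi)^{-1/2}e^{-2b_0^2}\ge2e^{-J}.
\]
Fix $r$, and let $\rho_r$ and $\delta_r$ be the two probabilities in the statement conditioned on $r$. For each output $h$, the function $\pi_h(c)=\Pr_{S\sim Q_c}[\AAA(S;r)=h]$ is $\kappa$-Lipschitz. Define the open sets
\[
C_h=\{c:\pi_h(c)>3/4\},\qquad C_h^+=\{c:\pi_h(c)>1/2\}.
\]
The sets $C_h^+$ are pairwise disjoint, so only countably many are nonempty. Each $C_h^+$ contains the $t$-neighborhood of $C_h$. Let $N$ be the complement of $\bigcup_hC_h$. For $c\in N$, two runs disagree with probability at least $1/4$. Hence $\gamma(N)\le4\rho_r$.

Call $h$ \emph{large} if $\gamma(C_h)>2e^{-J}$, and \emph{small} if $0<\gamma(C_h)\le2e^{-J}$. If $h$ is large, at least half the measure of $C_h$ lies outside $\Gamma_h$. At those parameters, $c\notin\Gamma_{\AAA(S;r)}$ with probability more than $3/4$. The large sets $C_h$ therefore have total measure at most $8\delta_r/3$, and the small ones have total measure at least $1-4\rho_r-3\delta_r$.

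If $h$ is small, then $\gamma(C_h)=\tail(b)$ for some $b\ge b_0\ge t$. By isoperimetry,
\[
\gamma(C_h^+\setminus C_h)\ge\tail(b-t)-\tail(b)\ge t\varphi(b)\ge tb_0\,\gamma(C_h).
\]
The sets $C_h^+\setminus C_h$ are disjoint subsets of $N$. Summing over small $h$ gives
\[
4\rho_r\ge tb_0\,(1-4\rho_r-3\delta_r).
\]
Averaging over $r$ yields $4\rho_0\ge tb_0/2$. Thus $tb_0\le8\rho_0<1$, which forces $t=1/(4\kappa)$. It follows that $\kappa\ge b_0/(32\rho_0)=\sqrt J/(64\rho_0)$.
\end{proof}

\end{document}
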